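# Short Proofs and a Correction for Counterfactual Bounds under the Curvature Sensitivity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data rarely determine the outcome a unit would have had under another treatment, so one asks for bounds on it. Melnychuk, Frauen and Feuerriegel state two theorems about such bounds for continuous outcomes. The first says that smoothness of the structural functions leaves the bounds non-informative. The second, their main result, says that the bounds become informative once the level sets of these functions have curvature at most $\kappa$. We give an elementary proof of the first theorem at full strength. The second cannot be proved at full strength, because it is false for every $\kappa>0$, already for uniform outcomes. We prove it for $\kappa=0$. We also prove it for every $\kappa$ when the factual function is held fixed, or when its gradient norm varies by a bounded factor on the factual level set. All three cases rest on one short Jacobian estimate, which replaces the differential topology of the original argument and gives explicit bounds.

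## 1 Introduction

A patient went untreated and had outcome $y'$. *What outcome should we expect, had this patient been treated?* The answer depends on the joint law of two potential outcomes, while data reveal only their marginals. Different structural causal models (SCMs) can therefore fit the same data and give different answers. The infimum and supremum of these answers are called *non-informative* bounds if they are the endpoints of the outcome's support, and *informative* if they lie strictly inside it.

Melnychuk et al. [1] state that the bounds are non-informative over smooth SCMs [1, Thm. 1]. They then introduce the *Curvature Sensitivity Model* CSM($\kappa$) and state that its bounds are informative [1, Thm. 2]. Their argument for the latter combines a structure theorem for level sets, Morse theory, and a contradiction based on inscribed balls.

We take a shorter route. Move each point of a sublevel set a fixed distance along the unit gradient. The image covers a ball, and curvature bounds the Jacobian of this map, so the sublevel set cannot be small. Hence extreme outcomes occur only near the boundary of the latent cube.

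It remains to keep the posterior of the latent noise away from that boundary. Zero curvature does this, but no positive curvature bound does. For $\kappa>0$, our result therefore needs a hypothesis that is absent from [1, Thm. 2].

Our **main contributions** are:

1. We prove the non-informative bounds of [1, Thm. 1] in full generality (Theorem 1).
2. We prove the informative bounds of [1, Thm. 2] for $\kappa=0$, and for all $\kappa$ under either of two restrictions on the factual function (Theorem 2).
3. We show that the unrestricted statement fails for every $\kappa>0$ and every latent dimension $d\ge2$ (Theorem 3).

We take definitions from [1], but use none of its results.

## 2 Related Work

**(1) Point counterfactual identification** is available for monotone mechanisms with scalar noise [2]. Nasr-Esfahany and Kıcıman [3] show that it fails for multidimensional noise, by rotating the noise in one treatment arm. Our proof of Theorem 1 uses their idea with a different measure-preserving map.

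**(2) Partial counterfactual identification** of continuous outcomes has been studied through copulas, for example for the distribution of treatment effects [4]. Bodik [5] treats our query by postulating a cross-world correlation. The closest work is [1], from which we take the problem and the idea that bounded curvature should force sublevel sets to have volume. That paper also remarks that the query can be moved by changing the factual function.

**(3) Proof techniques.** Our tools are classical. Lemma 1 uses the smooth realization of permutations of cells, as in Anosov and Katok [6] and Brenier and Gangbo [7]. Lemma 2 is a contact argument of Alexandrov–Bakelman–Pucci type; see [8]. Lemma 3 applies Rosenblatt's transformation [9] to a copula of Sarmanov type [10, 11]. The two area estimates used for Theorem 2(c) are standard projection and calibration arguments.

**Research gap.** We know of no later proof of the two theorems of [1], and of no earlier counterexample to the second.

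## 3 Partial Counterfactual Identification

### 3.1 Preliminaries

**Notation.** Let $d\ge2$, $\Omega=(0,1)^d$, and $C_\delta=[\delta,1-\delta]^d$ for $0<\delta<1/2$. We write $\operatorname{vol}$ for Lebesgue measure, $\mathcal H^{d-1}$ for Hausdorff (surface) measure, and $\omega_d$ for the volume of the unit ball.

**SCMs.** An SCM of class $\mathfrak B(C^k,d)$ has a binary treatment $A$, independent noise $U$ uniform on $\Omega$, and outcome $Y=f_A(U)$, where $f_0,f_1\in C^k(\Omega)$.

The data are two continuous distribution functions $\mathbb F_0,\mathbb F_1$ with supports $[l_0,u_0]$ and $[l_1,u_1]$. Thus each quantile function $\mathbb F_b^{-1}:[0,1]\to[l_b,u_b]$ is an increasing homeomorphism. An SCM is *compatible* if $f_b(U)$ has distribution function $\mathbb F_b$ for $b=0,1$. Continuity then gives $l_b\le f_b\le u_b$ on $\Omega$.

**Query.** Fix a factual treatment $a'$, the other treatment $a$, and a factual outcome $y'\in(l_{a'},u_{a'})$. The *factual level set* is $E=\{x\in\Omega:f_{a'}(x)=y'\}$.

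**Definition 1** (Query and bounds, following [1, Def. 2]). The posterior $\nu$ of the noise and the expected counterfactual outcome $Q$ are
$$
\nu(B)=\frac1Z\int_{E\cap B}\frac{d\mathcal H^{d-1}}{\|\nabla f_{a'}\|},
\qquad
Q=\int f_a\,d\nu. \tag{1}
$$
The normalizing constant $Z$ is the factual density at $y'$. We consider only SCMs for which the query is defined, that is, $0<Z<\infty$. The *bounds* $\underline Q,\overline Q$ over a class of SCMs are the infimum and supremum of $Q$ over its compatible members.

### 3.2 Non-Informative Bounds

The posterior lives on a set of volume zero. Preserving volume is therefore no obstacle to moving almost all of it wherever we like.

**Lemma 1** (Rearrangement). *Let $\nu$ be a Borel probability measure on $\Omega$ concentrated on a set of volume zero. For every nonempty open $O\subset\Omega$ and every $\varepsilon>0$, there is a volume-preserving $C^\infty$ diffeomorphism $S$ of $\Omega$ with $\nu(S^{-1}(O))>1-\varepsilon$.*

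Replacing $f_a$ by $f_a\circ S$ gives the first theorem.

**Theorem 1** (Non-informative bounds). *Let $1\le k\le\infty$, and suppose that $\mathfrak B(C^k,d)$ contains a compatible SCM. Then the bounds over this class are $\underline Q=l_a$ and $\overline Q=u_a$.*

The case $k=\infty$ is [1, Thm. 1]. We do not need the quantile functions to be smooth, and they need not be (Example 1). All proofs are in Appendix C.

## 4 Bounds under the Curvature Sensitivity Model

**Assumption $\kappa$.** *The functions $f_0,f_1\in C^2(\Omega)$ have no critical points, and all principal curvatures of their level sets lie in $[-\kappa,\kappa]$.*

CSM($\kappa$) is the class of SCMs satisfying this assumption. We read it as in Step 2 of the proof of [1, Thm. 2], where the existence of curvatures excludes critical points. If critical points were allowed at the extreme levels, that theorem would fail even for $\kappa=0$ (Example 2).

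### 4.1 Informative Bounds

The only consequence of curvature that we need for $f_a$ is the following estimate. Put
$$
\beta(\delta)=\frac{\omega_d\,(\delta/2)^d}{(1+\kappa\delta/2)^{d-1}}.
$$

**Lemma 2** (Interior points have non-extreme ranks). *Let $f\in C^2(\Omega)$ have no critical points, and let its level sets have principal curvatures in $[-\kappa,\kappa]$. For every $x\in C_\delta$, both $\{f\le f(x)\}$ and $\{f\ge f(x)\}$ have volume at least $\beta(\delta)$.*

Integrating against the posterior gives our main positive result.

**Theorem 2** (Informative bounds). *Every compatible SCM in* CSM($\kappa$) *with $\nu(C_\delta)\ge m>0$ satisfies*
$$
l_a<(1-m)\,l_a+m\,\mathbb F_a^{-1}(\beta(\delta))
\;\le\; Q\;\le\;
(1-m)\,u_a+m\,\mathbb F_a^{-1}(1-\beta(\delta))<u_a. \tag{2}
$$
*Let $\tau=\min\{\mathbb F_{a'}(y'),\,1-\mathbb F_{a'}(y')\}$. In each class below, a single pair $(\delta,m)$ works for all compatible members, so that $\underline Q>l_a$ and $\overline Q<u_a$.*

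*(a) The whole class* CSM($0$)*, with $\delta=\tau/(8d)$ and $m=2^{-d}$.*

*(b) The SCMs in* CSM($\kappa$) *with a given factual function $f_{a'}$, with $m=1/2$ and $\delta$ depending on $f_{a'}$ and $y'$.*

*(c) The SCMs in* CSM($\kappa$) *with $\sup_E\|\nabla f_{a'}\|\le\Lambda\inf_E\|\nabla f_{a'}\|$ for a given $\Lambda\ge1$, with*
$$
\delta=\frac{\tau}{4d},
\qquad
m=\frac{\tau^2}{4d\Lambda\,\bigl(2d+(d-1)\kappa\bigr)}.
$$

Case (a) is [1, Thm. 2] for $\kappa=0$. Cases (b) and (c) correspond to two features of Step 3 of the original argument: it fixes the factual level set, and it measures portions of that set by surface area. The posterior is normalized surface area exactly when the gradient norm is constant on $E$, which is the case $\Lambda=1$.

That step also asserts that a sublevel set contains a ball of radius $1/\kappa$. This fails for thin sublevel sets of $f(x)=x_1$, and Lemma 2 takes its place.

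### 4.2 Curvature Alone Does Not Suffice

The weight $1/\|\nabla f_{a'}\|$ in (1) measures the spacing between neighbouring level sets. Nearly flat level sets can be spaced very unevenly.

**Lemma 3** (Prescribed posterior). *Let $p$ be a positive $C^\infty$ probability density on $[0,1]$, let $t_0\in(0,1)$, and let $\kappa>0$. There is a function $T\in C^\infty(\Omega)$ without critical points such that:*

1. *$T(U)$ is uniform on $(0,1)$;*
2. *the level sets of $T$ have principal curvatures in $[-\kappa,\kappa]$, and they are flat if $p$ is affine;*
3. *under the posterior (1) on $\{T=t_0\}$, the coordinate $x_1$ has density $p$.*

**Theorem 3** (Non-informative bounds for $\kappa>0$). *Let $2\le k\le\infty$. Suppose that both quantile functions are $C^k$ with positive derivative on $(0,1)$. Then, for every $\kappa>0$, the bounds over $\mathfrak B(C^k,d)\cap\mathrm{CSM}(\kappa)$ are $\underline Q=l_a$ and $\overline Q=u_a$.*

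Such data are induced by the SCM $f_b(x)=\mathbb F_b^{-1}(x_1)$, whose level sets are flat. They therefore satisfy the hypotheses of [1, Thm. 2] and violate its conclusion.

The failure does not come from an ambiguity in conditioning on a null event. For uniform data, the potential outcomes in our construction have a smooth, positive joint density on the closed square.

## 5 Discussion

**Limitations.** The bounds (2) are conservative, and we do not determine the sharp ones. Their constants depend on the data and on $y'$, as well as on $\kappa$ and $d$. Like $\kappa$, the parameter $\Lambda$ must be supplied by the analyst.

**Conclusion.** Bounded curvature confines extreme counterfactual outcomes to the vicinity of the boundary of the latent cube. Informative bounds follow whenever a fixed share of the posterior stays away from that boundary. This is automatic for $\kappa=0$, but for $\kappa>0$ it requires a further assumption.

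## Appendix A: Background Materials

**Measure theory.** Besides the implicit function and divergence theorems, we use two textbook facts [12]. First, orthogonal projections do not increase $\mathcal H^{d-1}$. Second, for a $C^1$ map $\Phi:\Omega\to\mathbb R^d$, injective or not, and a Borel set $D\subset\Omega$,
$$
\operatorname{vol}\Phi(D)\le\int_D|\det \mathrm D\Phi|. \tag{3}
$$

**Curvature.** Let $f\in C^2(\Omega)$ have no critical points, and put $n=\nabla f/\|\nabla f\|$. Since $\|n\|=1$, the derivative $\mathrm Dn$ maps $\mathbb R^d$ into $n^\perp$, the tangent space of the level set. The principal curvatures $\kappa_1,\dots,\kappa_{d-1}$ are by definition the eigenvalues of $-\mathrm Dn$ on $n^\perp$. Hence
$$
\mathrm Dn\ \text{ has eigenvalues }\ 0,-\kappa_1,\dots,-\kappa_{d-1}. \tag{4}
$$

## Appendix B: Examples

**Example 1** (Non-smooth quantiles). The smooth function $x_1+x_2$ induces a triangular law. Its density is bounded, but its quantile function is not twice differentiable at $1/2$. The factual function $\mathbb F_{a'}^{-1}(x_2)$ used in the proof of [1, Thm. 1] is then not $C^\infty$. Lemma 1 avoids this difficulty.

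**Example 2** (Critical points). Take $f_a(x)=(2x_1-1)^2$, $f_{a'}(x)=x_1$ and $y'=1/2$. All level sets are flat, and critical points occur only at the level $l_a=0$. Yet $Q=l_a$.

**Example 3** (Flat level sets). Take uniform data on $[0,1]$ and $y'=1/2$. Let $f_a(x)=x_1$, and let $f_{a'}=T$ be given by Lemma 3 with $t_0=1/2$ and $p(s)=s+1/2$. This SCM lies in CSM($0$) and has $Q=\int_0^1s\,p(s)\,ds=7/12$. The closed-form bounds of [1, Lemma 3] both equal $1/2$ here, so they cannot replace Theorem 2(a).

## Appendix C: Proofs

### Proof of Lemma 1

We first swap two adjacent cells of a grid, and then compose such swaps.

*Step 1 (one swap).* Let $R$ be the open box formed by two grid cells with a common face, and let $K\subset R$ be a compact set that avoids this face. We construct a volume-preserving diffeomorphism, compactly supported in $R$, that sends each point of $K$ into the other cell.

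After an affine change of coordinates, $R=(-1,1)^d$ and the face lies in $\{x_1=0\}$. Write $x=(x_1,x_2,z)$ and $r=(x_1^{2j}+x_2^{2j})^{1/(2j)}$. For a large integer $j$, we have $0<r<1$ on $K$.

Parametrize the smooth plane curve $\{r=1\}$ by $\gamma(\theta)$, $\theta\in\mathbb R/2\pi\mathbb Z$, with $\theta$ proportional to the area swept from the origin. By central symmetry, $\gamma(\theta+\pi)=-\gamma(\theta)$. In the coordinates $x=(r\gamma(\theta),z)$, volume is a constant multiple of $r\,dr\,d\theta\,dz$.

Choose $\chi(r,z)\in C_c^\infty\bigl((0,1)\times(-1,1)^{d-2}\bigr)$ equal to $1$ at the points of $K$. The map
$$
(r,\theta,z)\mapsto(r,\ \theta+\pi\chi(r,z),\ z),
$$
extended by the identity, is a volume-preserving diffeomorphism. On $K$ it equals $(x_1,x_2,z)\mapsto(-x_1,-x_2,z)$, as required.

*Step 2 (a permutation).* Choose a compact $K_0\subset\Omega$ with volume zero and $\nu(K_0)>1-\varepsilon$. Consider the grid with vertices $s\mathbb Z^d$. Only countably many hyperplanes $\{x_i=\text{const}\}$ have positive $\nu$-mass, so the walls of the grid are $\nu$-null for all but countably many $s$.

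As $s\to0$, the cells meeting $K_0$ eventually lie in $\Omega$, and their total volume tends to $0$. The total volume of the cells inside $O$ tends to $\operatorname{vol}O>0$. Fix a small $s$ with $\nu$-null walls for which the latter cells outnumber the former. Shrink $K_0$ to a compact set $K$ that avoids the walls and still has $\nu(K)>1-\varepsilon$.

Some permutation of the cells inside $\Omega$ sends every cell meeting $K$ into $O$. The cells inside $\Omega$ form a block connected through faces, so this permutation is a product of swaps of adjacent cells. Realize the swaps in turn by Step 1, each time applied to the part of the current image of $K$ in the two cells. Their composition $S$ satisfies $S(K)\subset O$. ∎

### Proof of Theorem 1

Take a compatible SCM. Since $\mathbb F_{a'}$ is continuous, $E$ has volume zero. The set $O=\{f_a<l_a+\varepsilon\}$ is open and nonempty. Replace $f_a$ by $f_a\circ S$, with $S$ from Lemma 1. This preserves smoothness, compatibility and $\nu$, and the new SCM has
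$$
l_a\le Q\le l_a+\varepsilon+\varepsilon(u_a-l_a).
$$
Let $\varepsilon\to0$. For the upper bound, use $O=\{f_a>u_a-\varepsilon\}$. ∎

### Proof of Lemma 2

Put $\rho=\delta/2$, $D=\{f\le f(x)\}$, and $\Phi(z)=z+\rho\,n(z)$.

Let $\|c-x\|<\rho$. The closed ball with centre $c$ and radius $\rho$ lies in $\Omega$ and contains $x$. Hence a minimizer $z$ of $f$ on this ball belongs to $D$. Since $\nabla f(z)\ne0$, the point $z$ lies on the boundary sphere and $\nabla f(z)$ points towards the centre. In other words, $c=\Phi(z)$.

So $\Phi(D)$ contains a ball of radius $\rho$. By (3) and (4),
$$
\omega_d\rho^d\le\int_D\prod_{i=1}^{d-1}|1-\rho\kappa_i|\le(1+\kappa\rho)^{d-1}\operatorname{vol}D.
$$
The same argument applies to $-f$. ∎

### Proof of Theorem 2

*Step 1 (inequality (2) and case (b)).* Lemma 2 and compatibility give $\beta(\delta)\le\mathbb F_a(f_a(x))\le1-\beta(\delta)$ for $x\in C_\delta$. Elsewhere, $l_a\le f_a\le u_a$. Applying $\mathbb F_a^{-1}$ on $C_\delta$ and integrating against $\nu$ yields (2).

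In case (b) the measure $\nu$ is fixed, and $\nu(C_\delta)\to1$ as $\delta\to0$. This proves (b).

For the other two cases, write $f=f_{a'}$, $n=\nabla f/\|\nabla f\|$ and $C=C_{\tau/(4d)}$. Since $\operatorname{vol}(\Omega\setminus C)\le\tau/2$, each of the sets
$$
D_-=C\cap\{f<y'\},\qquad D_+=C\cap\{f>y'\}
$$
has volume at least $\tau/2$. As $C$ is connected, there is a point $x_0\in E\cap C$.

*Step 2 (case (a)).* We show that $E$ is convex and that the posterior density is affine.

When $\kappa=0$, the normal $n$ is constant on each component of a level set. Such a component is therefore an open and closed subset of a hyperplane section of $\Omega$, and hence the whole section. For distinct $x,x'\in E$, Rolle's theorem gives a point $z$ between them with $n(z)\perp x'-x$. The component through $z$ then contains both $x$ and $x'$. Thus $E$ is a single hyperplane section.

Use orthonormal coordinates $(v,s)$ in which $E\subset\{s=0\}$. Near a point of $E$, solve $f(v,s)=y$ as $s=h(v,y)$. Each $h(\cdot,y)$ is affine, so the nonvanishing function $\partial_yh(\cdot,y')$ is affine too. Hence the weight $w=1/\|\nabla f\|=|\partial_yh|$ is locally affine on $E$, and therefore affine on $E$.

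Since $w>0$, we get $w\bigl((x_0+x)/2\bigr)\ge w(x)/2$ for $x\in E$. The map $x\mapsto(x_0+x)/2$ scales area by $2^{1-d}$ and sends $E$ into $E\cap C_{\tau/(8d)}$. Consequently $\nu(C_{\tau/(8d)})\ge2^{-d}$.

*Step 3 (case (c)).* It suffices to prove
$$
\mathcal H^{d-1}(E\cap C)\ge\frac{\tau^2}{4d},
\qquad
\mathcal H^{d-1}(E)\le2d+(d-1)\kappa, \tag{5}
$$
because (1) gives $\nu(C)\ge\mathcal H^{d-1}(E\cap C)\big/\bigl(\Lambda\,\mathcal H^{d-1}(E)\bigr)$.

For the first estimate, join $x\in D_-$ to $x'\in D_+$ by changing one coordinate at a time. This path stays in $C$ and meets $E$. So, for some $i$, the point $(x'_1,\dots,x'_{i-1},x_{i+1},\dots,x_d)$ lies in the projection of $E\cap C$ along the $i$-th axis. For each $i$, the pairs $(x,x')\in\Omega^2$ with this property have measure at most $\mathcal H^{d-1}(E\cap C)$. Since $D_-\times D_+$ has measure at least $\tau^2/4$, the estimate follows.

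For the second, let $\chi(x)=\prod_i\chi_0(x_i)$, where $\chi_0\in C_c^\infty(0,1)$ rises once from $0$ to $1$ and falls once back to $0$. Then $\int\|\nabla\chi\|\le2d$. By the divergence theorem and (4),
$$
\int_E\chi\,d\mathcal H^{d-1}
=\int_{\{f<y'\}}\bigl(\nabla\chi\cdot n+\chi\operatorname{div}n\bigr)
\le2d+(d-1)\kappa.
$$
Letting $\chi_0$ increase to $1$ completes the proof of (5). ∎

### Proof of Lemma 3

Choose a small $\eta>0$ with $\eta\max p<1$ and $\eta\max|p''|\le\kappa$. Let $g$ be a smooth probability density on $[0,1]$ with $\max g=g(t_0)=1+1/\eta$; a narrow bump at $t_0$ will do. Let $G$ be its distribution function, and put
$$
h(s,t)=t+\eta\,\bigl(p(s)-1\bigr)\bigl(G(t)-t\bigr).
$$
Then
$$
\partial_th=1-\lambda+\lambda\,p(s),\qquad\text{where }\lambda=\eta\bigl(g(t)-1\bigr)\in[-\eta,1].
$$
For $\lambda\ge0$ this is a convex combination of $1$ and $p(s)$, and for $\lambda<0$ it is at least $1-\eta\max p$. So $\partial_th>0$.

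Also $h(s,0)=0$ and $h(s,1)=1$. The equation $h(x_1,T(x))=x_2$ therefore defines a smooth function $T:\Omega\to(0,1)$, with
$$
\nabla T=\frac{(-\partial_sh,\,1,\,0,\dots,0)}{\partial_th}\ne0.
$$
We check the three claims.

1. We have $\operatorname{vol}\{T\le t\}=\int_0^1h(s,t)\,ds=t$.
2. The level set $\{T=t\}$ is the cylinder over the graph $x_2=h(x_1,t)$. Its only possibly nonzero principal curvature has absolute value at most $|\partial_s^2h|\le\eta\max|p''|$. This is at most $\kappa$, and it vanishes if $p$ is affine.
3. On this cylinder, $d\mathcal H^{d-1}=\sqrt{1+(\partial_sh)^2}\,dx_1\,dx_3\cdots dx_d$. At $t=t_0$ we have $\lambda=1$, so
$$
\frac{d\mathcal H^{d-1}}{\|\nabla T\|}=\partial_th(x_1,t_0)\,dx_1\,dx_3\cdots dx_d=p(x_1)\,dx_1\,dx_3\cdots dx_d.
$$

∎

### Proof of Theorem 3

Apply Lemma 3 with $t_0=\mathbb F_{a'}(y')$, and set
$$
f_a(x)=\mathbb F_a^{-1}(x_1),\qquad f_{a'}(x)=\mathbb F_{a'}^{-1}(T(x)).
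$$
Composing with these quantile functions preserves level sets and multiplies the gradient on each level set by a positive constant. The SCM is therefore compatible, lies in $\mathfrak B(C^k,d)\cap\mathrm{CSM}(\kappa)$, and has
$$
Q=\int_0^1\mathbb F_a^{-1}(s)\,p(s)\,ds.
$$
Take $p(s)\propto e^{-Ns}$ and let $N\to\infty$ to obtain $Q\to l_a$. With $p(s)\propto e^{Ns}$, we obtain $Q\to u_a$. ∎
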